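\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}\newtheorem{ass}{Assumption}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Hybrid principal component analysis and a minimax test of parallelism\\
in allometric regression of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Morphometric data may contain more measurements than specimens, whereas the distribution theory of hybrid principal component analysis has been limited to a fixed dimension.
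We prove asymptotic normality of the hybrid estimator with no restriction on the ratio of dimension to sample size, in a range that extends to the spectral phase transition.
The classical covariance formula needs two scalar corrections: a change of weight and an inflation factor.
We then construct a test of parallelism between the regression direction and the first principal eigenvector.
Above the phase transition it has asymptotically exact size and attains the minimax separation rate for each sequence of spectra, even when both estimated directions are inconsistent.
Under additional conditions it attains the exact asymptotic minimax power.
\end{abstract}

\noindent keywords: allometric extension; high-dimensional data; minimax testing; phase transition; weak identifiability

\section{Introduction}

When organisms differ mainly in size, covariates such as age or sex are expected to move the mean of their measurements along the axis of greatest variation.
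For two groups this is the allometric extension model, for which Bartoletti et al.\ (1999) gave a test.
Tarpey and Ivey (2006) introduced the regression version, and Schott (2017) studied likelihood ratio and Wald tests for it.
Both the regression and the residual sum-of-squares matrices carry information about the common axis.
Tsukuda and Matsuura (2025) therefore estimated it by the leading eigenvector of a weighted sum of the two, and gave conditions for consistency.

Our starting point is Tsukuda and Matsuura (2026), henceforth TM.
They proved that this hybrid estimator is asymptotically normal, and deduced that a test based on the angle between the two estimated directions has correct asymptotic size and is consistent against fixed alternatives.
Their results keep the numbers of responses and covariates fixed.
Tsukuda and Matsuura (2023) tested allometric extension in high dimensions under strongly spiked eigenvalues.

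Much more is known about ordinary principal component analysis (PCA).
When dimension and sample size are proportional, there is a phase transition (Baik et al., 2005; Paul, 2007), above which Bao et al.\ (2022) obtained limit laws for eigenvectors.
Koltchinskii and Lounici (2016) worked under conditions on the effective rank, and Seo (2026) found first-order limits in ultra-high dimension.
Small eigenvalue gaps were treated by Paindaveine et al.\ (2020) and Agterberg (2023).
The hybrid estimator is a weighted PCA of noncentral observations.
For weighted PCA and separable covariance models in the proportional regime, first-order eigenvector limits are due to Hong et al.\ (2018) and Ding and Yang (2021), and a limit law for outlying eigenvalues to Wang and Qin (2026).

This study removes the fixed dimension from both main theorems of TM.
For the estimator, we allow the dimension, the number of covariates, the spectrum, the signal and the weight all to vary with the sample size.
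A single theorem covers both regimes of TM, the proportional regime and ultra-high dimensions, including cases in which ordinary PCA fails.
For the test, we correct the bias of the estimated angle and calibrate it from the residual eigenvalues.
We also determine the smallest angle that any test can detect, and show that the corrected test detects it.

\section{Problem setting}

We observe $p$-dimensional vectors, $p\ge2$,
\[
y_i=\mu+(\alpha^\top x_i)\beta+\varepsilon_i\quad(i=1,\dots,n),\qquad
\varepsilon_i\stackrel{\rm i.i.d.}{\sim}\mathrm N_p(0,\Sigma),\qquad\|\beta\|=1 .
\]
The non-stochastic design $X=(x_1,\dots,x_n)^\top$ is centered and has full column rank $q$.
Put $m=n-1-q\ge2$ and $c=\|X\alpha\|^2$.
The eigenvalues of $\Sigma$ are $\lambda_1>\lambda_2\ge\dots\ge\lambda_p>0$, with orthonormal eigenvectors $\gamma_1,\dots,\gamma_p$.
The allometric regression model is the case $\beta=\gamma_1$.
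Every parameter may depend on $n$, and limits are taken as $n\to\infty$.
Sums over $k$ run from $2$ to $p$.
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\F$ for the Frobenius norm.

Rotate the rows of the data, discard the row carrying the sample mean, and use $\gamma_1,\dots,\gamma_p$ as coordinates.
This gives the canonical form
\begin{equation}\label{canon}
Y=\begin{pmatrix}Y_R\\ Y_E\end{pmatrix}
=\sqrt c\,e_1\beta^\top+(\sqrt{\lambda_1}z_1,\dots,\sqrt{\lambda_p}z_p),
\qquad z_1,\dots,z_p\stackrel{\rm i.i.d.}{\sim}\mathrm N_{q+m}(0,I),
\end{equation}
where $Y_R$ has $q$ rows and $e_1$ is the first coordinate vector.
The regression and residual sum-of-squares matrices are $S_R=Y_R^\top Y_R$ and $S_E=Y_E^\top Y_E$.
For $w\in[0,1]$, the hybrid estimator $\hat\gamma_1(w)$ is the leading unit eigenvector of
\[
S(w)=(1-w)S_R+wS_E=Y^\top D_wY,\qquad D_w=\diag((1-w)I_q,\,wI_m),
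\]
signed so that $\gamma_1^\top\hat\gamma_1(w)\ge0$.
Since it need not be consistent, we measure its error by
\[
t(w)=\frac{\hat\gamma_1(w)}{\gamma_1^\top\hat\gamma_1(w)}-\gamma_1 .
\]

Section~\ref{sec:clt} gives the limit law of $t(w)$.
Section~\ref{sec:test} introduces the test, and Section~\ref{sec:opt} shows its optimality.
Section~\ref{sec:end} lists what remains open.
All proofs are in the Appendix.

\section{Asymptotic normality of the hybrid estimator in arbitrary dimension}\label{sec:clt}

We begin with a resolvent estimate whose conditions involve neither $p$ nor the order of the matrix.

\begin{lem}\label{lem:res}
Let $F$ be a non-stochastic positive-definite $N\times N$ matrix, with $\phi=\tr F<1/\lambda_2$ and $f=\|F\|_\F$.
Put
\[
M_k=\frac{\lambda_k}{1-\lambda_k\phi},\qquad \tau=\sum_kM_k,\qquad
\|M\|^2=\sum_kM_k^2,\qquad\zeta=f^2\|M\|^2 ,
\]
and let $H=\sum_k\lambda_kz_kz_k^\top$ with independent $z_k\sim\mathrm N_N(0,I)$.
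Suppose that $\limsup\zeta<1$ and $M_2f+\|M\|\|F\|\to0$.
Then $R=(F^{-1}+\tau I-H)^{-1}$ is positive definite with probability tending to one, and
\begin{itemize}
\item[(i)] $\tr R=\phi+O_P(f)$ and $\tr R^2=\{1+o_P(1)\}f^2/(1-\zeta)$;
\item[(ii)] $\tr(R-F)^2=O_P(\zeta f^2)$ and $\tr(R-F)^4=O_P(\zeta^2f^2\|F\|^2+f^8\sum_kM_k^4)$;
\item[(iii)] for any vector $x$ independent of $H$,
\[
x^\top Rx=x^\top Fx+O_P(\|M\|\|Fx\|^2),\qquad
\|Rx\|^2=\{1+o_P(1)\}\|Fx\|^2/(1-\zeta).
\]
\end{itemize}
\end{lem}

Let $\beta=\gamma_1$ in the rest of this section.
For $u\in[0,1]$, put
\[
\nu(u)=q(1-u)^2+mu^2,\qquad
\delta_k(u)=\{q(1-u)+mu\}(\lambda_1-\lambda_k)+(1-u)c ,
\]
so that the $\delta_k(u)$ are the eigenvalue gaps of $\E[S(u)]$.
The finite-sample form of the covariance matrix of TM is
\[
V(u)=\sum_kV_k(u)\gamma_k\gamma_k^\top,\qquad
V_k(u)=\frac{\{\nu(u)\lambda_1+(1-u)^2c\}\lambda_k}{\delta_k(u)^2}.
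\]
The corrections depend on the two numbers
\[
s(u)=\sum_k\frac{\lambda_k}{\delta_k(u)},\qquad
\zeta(u)=\nu(u)\sum_k\frac{\lambda_k^2}{\delta_k(u)^2}.
\]
We call $u\in[0,1]$ an \emph{effective weight} for $w$ if
\begin{equation}\label{eff}
w-\frac12=\frac{u-1/2}{1+2s(u)u(1-u)} .
\end{equation}
By continuity every $w$ has an effective weight, and $u=w$ when $w\in\{0,1/2,1\}$.

\begin{ass}\label{a1}
The number $u$ is an effective weight for $w$, $\limsup\zeta(u)<1$, and
\[
\frac{\nu(u)\lambda_2^2}{\delta_2(u)^2}+\frac{\zeta(u)}{\nu(u)}
+\frac{\lambda_1}{\nu(u)\lambda_1+(1-u)^2c}\to0 .
\]
\end{ass}

\begin{thm}\label{thm:clt}
Under Assumption~\ref{a1}, for any non-stochastic nonzero vectors $b=b_n\perp\gamma_1$,
\[
\left\{\frac{1-\zeta(u)}{b^\top V(u)b}\right\}^{1/2}b^\top t(w)\Rightarrow\mathrm N(0,1).
\]
Moreover,
\[
\{\gamma_1^\top\hat\gamma_1(w)\}^2\left\{1+\frac{\tr V(u)}{1-\zeta(u)}\right\}\stackrel{\rm p}{\to}1 .
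\]
\end{thm}

\begin{cor}\label{cor}
Fix $q$ and $w$, and let $c\asymp n\lambda_1$.
If $w=1$, suppose also that $\limsup\lambda_2/\lambda_1<1$.
If $\tr\Sigma=o(n\lambda_1)$, then $\hat\gamma_1(w)$ is consistent and, for $b$ as above,
\[
\{b^\top V(w)b\}^{-1/2}\,b^\top\{\hat\gamma_1(w)-\gamma_1\}\Rightarrow\mathrm N(0,1).
\]
\end{cor}

\begin{rem}
For fixed $p$, Corollary~\ref{cor} and the Cram\'er--Wold device give Theorem~3.2 of TM, as well as their theorem under weak identifiability.
Beyond the corollary, the change of weight matters.
Take $\Sigma=\diag(\lambda_1,1,\dots,1)$ with $\lambda_1\to\infty$, $q=1$, $c=m\lambda_1$ and $p\sim2c$.
Then $s\to2$ and $\zeta\to0$, and the estimator with $w=5/14$ has the variance that the classical formula assigns to the weight $1/4$.
\end{rem}

\begin{rem}
The case $w=1$ is ordinary PCA.
For $\Sigma=\diag(1+a,1,\dots,1)$ and $p/m\to\kappa$, we have $\zeta(1)\to\kappa/a^2$.
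Thus $\zeta(1)=1$ is the phase transition, and we recover the squared cosine $(1-\kappa/a^2)/(1+\kappa/a)$ of Paul (2007).
A hybrid can pass the threshold when neither of its ingredients does.
Indeed, if $\lambda_2=\dots=\lambda_p$, the Cauchy--Schwarz inequality gives
$\max_u\zeta(u)^{-1}=\zeta(0)^{-1}+\zeta(1)^{-1}$.
\end{rem}

\section{Test of parallelism in arbitrary dimension}\label{sec:test}

Now let $\beta$ be arbitrary, with $\beta^\top\gamma_1\ge0$, and let $\theta=\{1-(\beta^\top\gamma_1)^2\}^{1/2}$ be the sine of its angle with $\gamma_1$.
We test $\mathcal H_0:\theta=0$ at a fixed level $\alpha_0\in(0,1)$.

\begin{ass}\label{a2}
The number $q$ is fixed, and
\[
\limsup\zeta(1)=\limsup\frac1m\sum_k\frac{\lambda_k^2}{(\lambda_1-\lambda_k)^2}<1,\qquad
\frac{\lambda_1}{\sqrt m(\lambda_1-\lambda_2)}\to0,\qquad
\frac{\|\Sigma\|_\F}{c}\to0 .
\]
\end{ass}

This holds in the setting of the test of TM, where $\Sigma$ is fixed and $c\asymp n$.

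Let $\ell_1\ge\dots\ge\ell_m$ be the $m$ largest eigenvalues of $S_E$, completed by zeros if $p<m$.
Put $r_j=1/(\ell_1-\ell_j)$, and let a bar denote the average over $j=2,\dots,m$.
Let $\ell_R$ be the largest eigenvalue of $S_R$, and $\hat c=\ell_R-\bar\ell$.
We estimate $\theta^2$ by
\[
T=1-\frac{\ell_R}{\hat c}\cdot\frac{\ell_1\overline{r^2}}{\bar r}\cdot
\{\hat\gamma_1(0)^\top\hat\gamma_1(1)\}^2 .
\]
The first factor is of the noise-reduction type of Yata and Aoshima (2012).
The second is akin to the eigenvalue-based corrections of Mestre (2008) and Agterberg (2023).
For calibration, take standard normal variables $\eta_j,\eta_j'$, independent of each other and of the data, and set
\[
T^*=\frac1m\sum_{j=2}^m\left\{\frac{\ell_j-\bar\ell}{\hat c}\,\eta_j^2
-\frac{2(r_j-\bar r)}{\hat c^{1/2}\,\bar r^{3/2}}\,\eta_j\eta_j'
+\left(\frac{r_j^2}{\overline{r^2}}-\frac{r_j}{\bar r}\right)\eta_j'^2\right\}.
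\]
Given the data, $T^*$ is a linear combination of independent chi-squared variables.
The test $\varphi_n$ rejects when $\hat c>0$ and $T$ exceeds the conditional upper $\alpha_0$-quantile of $T^*$.

The scale of the problem is
\[
v=\Big(\sum_kU_k^2\Big)^{1/2},\qquad
U_k=\frac{\lambda_k}{c}+\frac{\lambda_1\lambda_k}{m(\lambda_1-\lambda_k)^2}.
\]
Assumption~\ref{a2} implies $v\to0$, because
$v\le\|\Sigma\|_\F/c+\zeta(1)^{1/2}\lambda_1/\{\sqrt m(\lambda_1-\lambda_2)\}$.
Let $\Phi$ be the standard normal distribution function, and $z_{\alpha_0}=\Phi^{-1}(1-\alpha_0)$.

\begin{thm}\label{thm:test}
Suppose that Assumption~\ref{a2} is satisfied.
\begin{itemize}
\item[(i)] If $\theta=0$, then $\Pr(\varphi_n=1)\to\alpha_0$.
\item[(ii)] If $\theta^2/v\to\infty$, then $\Pr(\varphi_n=1)\to1$.
\item[(iii)] If $\theta^2/v\to h\in[0,\infty)$ and
\begin{equation}\label{sharp}
\zeta(1)\to0,\qquad\limsup\lambda_2/\lambda_1<1,\qquad\lambda_2^2\Big/\sum_k\lambda_k^2\to0,
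\end{equation}
then $\Pr(\varphi_n=1)\to\Phi(h/\sqrt2-z_{\alpha_0})$.
\end{itemize}
\end{thm}

\begin{rem}
Take $\Sigma=\diag(n^{1/3},1,\dots,1)$, $p\sim n^{3/2}$ and $c=n$.
Under $\mathcal H_0$, Theorem~\ref{thm:clt} shows that both $\hat\gamma_1(0)$ and $\hat\gamma_1(1)$ are asymptotically orthogonal to $\gamma_1$.
Nevertheless $\varphi_n$ has asymptotic size $\alpha_0$, and it detects every alternative with $n^{1/4}\theta^2\to\infty$.
\end{rem}

\section{Minimax optimality of the test}\label{sec:opt}

The following bound holds even for tests that know all the parameters under the null hypothesis.

\begin{thm}\label{thm:low}
Fix $h>0$ and a sequence of null parameters satisfying Assumption~\ref{a2}.
There are finite sets $\mathcal A_n$ of alternatives with the following properties.
\begin{itemize}
\item[(i)] On $\mathcal A_n$, $\theta^2=\{h+o(1)\}v$, while $c$, each eigenvalue and each gap $\lambda_1-\lambda_k$ equal their null values up to a factor $1+o(1)$, uniformly.
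\item[(ii)] Any tests $\psi_n$ with $\limsup\E[\psi_n]\le\alpha_0$ along the null sequence satisfy
\[
\limsup\ \min_{\mathcal A_n}\E[\psi_n]\le\alpha_0+\tfrac12(e^{h^2/2}-1)^{1/2}.
\]
If $U_2/v\to0$, the right-hand side can be replaced by $\Phi(h/\sqrt2-z_{\alpha_0})$.
\end{itemize}
\end{thm}

By (i), the alternatives satisfy Assumption~\ref{a2} and have asymptotically the same $v$ as the null sequence.
Hence $v$ is the minimax separation rate for $\theta^2$, separately for every sequence of spectra.
Condition \eqref{sharp} also passes to $\mathcal A_n$, and it implies $U_2/v\to0$.
So the power in Theorem~\ref{thm:test}(iii) cannot be improved.

\section{Concluding remarks}\label{sec:end}

We have extended the limit law of the hybrid estimator to arbitrary dimension and obtained a minimax test of parallelism.
As in TM, the errors are normal and homoscedastic.
Our results are asymptotic, and we have not examined finite-sample accuracy.
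Unlike Theorem~\ref{thm:clt}, the test requires a fixed $q$ and a residual PCA above its phase transition.
Outside \eqref{sharp}, we have determined the optimal rate but not the optimal limiting power.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Agterberg, J. (2023). Statistical inference for linear functions of eigenvectors with small eigengaps. arXiv:2308.02480.

Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.

Bao, Z., Ding, X., Wang, J. and Wang, K. (2022). Statistical inference for principal components of spiked covariance matrices. \emph{Ann. Statist.} 50.

Bartoletti, S., Flury, B. D. and Nel, D. G. (1999). Allometric extension. \emph{Biometrics} 55.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41.

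Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8.

Chafa\"{\i}, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. \emph{Ann. Statist.} 52.

Ding, X. and Yang, F. (2021). Spiked separable covariance matrices and principal components. \emph{Ann. Statist.} 49.

Hong, D., Fessler, J. A. and Balzano, L. (2018). Optimally weighted PCA for high-dimensional heteroscedastic data. arXiv:1810.12862.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Koltchinskii, V. and Lounici, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52.

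Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory} 54.

Paindaveine, D., Remy, J. and Verdebout, T. (2020). Testing for principal component directions under weak identifiability. \emph{Ann. Statist.} 48.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17.

Schott, J. R. (2017). Some tests for the allometric extension model in regression. \emph{Comm. Statist. Theory Methods} 46.

Seo, W. (2026). Asymptotics of ultra-high-dimensional generalized spiked sample covariance matrix. arXiv:2604.26178.

Tarpey, T. and Ivey, C. T. (2006). Allometric extension for multivariate regression models. \emph{J. Data Sci.} 4.

Tsukuda, K. and Matsuura, S. (2023). High-dimensional hypothesis testing for allometric extension model. \emph{J. Multivariate Anal.} 197.

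Tsukuda, K. and Matsuura, S. (2025). Estimators for multivariate allometric regression model. Preprint version: arXiv:2402.11219.

Tsukuda, K. and Matsuura, S. (2026). Hybrid principal component analysis in multivariate allometric regression. arXiv:2606.30994.

Wang, Z. and Qin, B. (2026). Local law and outlier eigenvalues of spiked separable covariance matrices. arXiv:2608.29872.

Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. \emph{J. Multivariate Anal.} 105.
\par}

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:clt}}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
We add the terms of $H$ one at a time, each with a compensating shift.
This adapts the moving barrier of Batson et al.\ (2012) and Chafa\"{\i} and Tikhomirov (2018), and the martingale interpolation of Cheng and Montanari (2024).

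Rescale so that $f=1$.
Then $\sum_kM_k^2=\zeta\le1-\delta$ for some fixed $\delta>0$, $M_2\to0$, and $\zeta\|F\|^2\to0$.
Put $R_1=F$.
Given $R_-=R_{k-1}$, let $Q=(R_-^{-1}+M_kI)^{-1}$ and $\xi=z_k^\top Qz_k-\phi$.
Let $\xi'=\xi/(1-M_k\xi)$ if $M_k|\xi|\le1/2$, and $\xi'=0$ otherwise.
Define the positive-definite matrix
\[
R_k=Q+M_k(1+M_k\xi')Qz_kz_k^\top Q .
\]
Its increment is
\[
\Delta=R_k-R_-=M_kQ\{z_kz_k^\top-I+M_k(\xi'z_kz_k^\top-R_-)\}Q .
\]
If $M_k|\xi|\le1/2$, the Sherman--Morrison formula and $\lambda_k^{-1}=M_k^{-1}+\phi$ give
$R_k^{-1}=R_-^{-1}+M_kI-\lambda_kz_kz_k^\top$.
Fix $K$, and freeze the process as soon as $\tr R_k^2>2/\delta$ or $|\tr R_k-\phi|>K$.
If neither freezing nor truncation of $\xi$ occurs, then $R_p=R$.
One-step estimates below concern steps before freezing, and $\E_k$ integrates over $z_k$.

\emph{The trace.}
Let $d=\tr R_--\phi$.
We have $0\prec Q\preceq R_-$, $\tr R_-^2\le2/\delta$ and $\tr(R_--Q)\le M_k\tr R_-^2$.
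So each fixed $L^r$ norm of $\xi$ and $\xi'$ is at most $C_\delta(1+|d|)$.
Consequently
\[
|\E_k\tr\Delta|\le C_\delta M_k^2(1+|d|),\qquad \E_k(\tr\Delta)^2\le C_\delta M_k^2(1+d^2).
\]
The discrete Gronwall inequality yields $\E(\tr R_p-\phi)^2\le C_\delta$.
The second freezing rule is therefore used with probability at most $C_\delta/K^2$.
From now on constants may depend on $\delta$ and $K$.
By Markov's inequality, truncation has probability at most $C\sum_kM_k^4\to0$.

\emph{Assertion (ii).}
The matrices $Q$ and $R_-$ commute, $\|Qa\|=\{1+O(M_k)\}\|R_-a\|$, and
$\E_k\|Q(z_kz_k^\top-I)a\|^2=\|a\|^2\tr Q^2+\|Qa\|^2$.
Thus, for vectors $a,b$ determined by the past,
\begin{equation}\label{inc}
\begin{gathered}
|\E_ka^\top\Delta b|\le CM_k^2\|R_-a\|\|R_-b\|,\qquad
\E_k(a^\top\Delta b)^2\le CM_k^2\|R_-a\|^2\|R_-b\|^2,\\
\E_k\|\Delta a\|^2=M_k^2\|R_-a\|^2\{\tr R_-^2+O(\|R_-\|+M_k)\},\qquad
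\E_k\|\Delta a\|^4\le CM_k^4\|R_-a\|^4 .
\end{gathered}
\end{equation}
Apply these in an eigenbasis of $B=R_--F$, whose norm is bounded.
First, $\E_k\tr(B+\Delta)^2\le\tr B^2+CM_k^2$, so $\E\tr(R_k-F)^2\le C\zeta$.
Next,
\[
\tr(B+\Delta)^4\le\tr B^4+4\tr B^3\Delta+C(\tr B^2\Delta^2+\|\Delta\|_\F^4),
\]
so the expected increase of $\tr B^4$ is at most $CM_k^2\tr B^2R_-^2+CM_k^4$.
Since $\tr B^2R_-^2\le2\tr B^4+2\|F\|^2\tr B^2$, Gronwall's inequality gives
\[
\max_k\E\tr(R_k-F)^4\le C\Big(\zeta^2\|F\|^2+\sum_kM_k^4\Big)\to0 .
\]
In particular $\zeta\max_k\E\|R_k\|^2\to0$.

\emph{Squared norms.}
Let $G_k$ be either $\tr R_k^2$ or $\|R_kx\|^2$, for a fixed $x\ne0$.
By \eqref{inc}, $Z_k=G_k/G_{k-1}-1$ satisfies
\[
\E_kZ_k=M_k^2\{\tr R_-^2+O(\|R_-\|+M_k)\},\qquad
\E_kZ_k^2\le C(M_k^2\|R_-\|^2+M_k^4).
\]
Hence $\sum_k\E Z_k^2\to0$, and the error terms in the conditional means sum to $o_P(1)$.
By Doob's inequality, uniformly up to and including the freezing step,
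\[
\log(G_k/G_1)=A_k+o_P(1),\qquad A_k=\sum_{j=2}^kM_j^2\tr R_{j-1}^2 .
\]
For $G_k=\tr R_k^2$ we have $G_1=1$, and so $e^{-A_{k-1}}-e^{-A_k}=M_k^2\{1+o_P(1)\}$ uniformly.
Summing gives $e^{-A_k}=1-\sum_{j=2}^kM_j^2+o_P(1)$.
Thus $\tr R_k^2\le1/\delta+o_P(1)$, and the first freezing rule is used with probability tending to zero.
In the absence of freezing, $G_p/G_1=1/(1-\zeta)+o_P(1)$ for both choices of $G_k$.

Finally, $\E_k(1+Z_k)^2\le1+CM_k^2$ gives $\E\|R_kx\|^4\le C\|Fx\|^4$.
Splitting $x^\top(R_p-F)x$ into drift and martingale and using \eqref{inc}, we get
$\E|x^\top(R_p-F)x|\le C\sqrt\zeta\|Fx\|^2$.
Let $n\to\infty$ and then $K\to\infty$.
The bounds are uniform in $x$, so an independent $x$ is covered by conditioning.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Delete the rows of weight zero, putting $c=0$ if $w=1$.
Let $D=D_w$, and let $y$ be the first column of $Y$.
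Then $YY^\top=yy^\top+H$, with $y$ independent of $H$.
Use the notation of Lemma~\ref{lem:res} for
\[
F=D_u/\Lambda,\qquad\Lambda=\lambda_1\tr D_u+(1-u)c .
\]
Then $M_k=\Lambda\lambda_k/\delta_k(u)$, $\tau=\Lambda s(u)$ and $\zeta=\zeta(u)$.
Equation \eqref{eff} says that $F^{-1}+\tau I=\ell_*D^{-1}$ for some $\ell_*>0$.

For diagonal $B$, let $L(B)=\E[y^\top By]=cB_{11}+\lambda_1\tr B$.
The variance of $y^\top By$ is at most $4\lambda_1L(B^2)$.
Put
\[
\sigma^2=L(F^2),\qquad\chi=\|M\|+\sqrt{\lambda_1}/\sigma,\qquad
\omega=\chi\sigma^2,\qquad\epsilon=M_2f+\chi\|F\|,\qquad K=\epsilon^{-1/4}.
\]
We have $L(F)=1$, $\chi f\le2$ and $V_k(u)=M_k^2\sigma^2/\lambda_k$.
Assumption~\ref{a1} gives $\epsilon\to0$.
From $cF_{11}=1-\lambda_1\phi\le\lambda_2/M_2$ we get $M_2\sigma^2\le\lambda_2\|F\|+\lambda_1M_2f^2$.
Together with $\lambda_1f\le\lambda_1\phi\le1$ and $M_2/\lambda_2=1+\phi M_2$, this gives
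\begin{equation}\label{small}
V_2(u)=O(\epsilon),\quad
\omega M_2\phi\le V_2(u)^{1/2}+\epsilon,\quad
\omega M_2f^2/\sigma^2\le2\epsilon,\quad
\omega\|F\|/\sigma^2\le\epsilon .
\end{equation}

\emph{Step 1: varying the spectral parameter.}
Let $\phi$ vary in $(0,1/\lambda_2)$, and let $M_k$ and $\tau$ vary with it.
Define $\ell$ by requiring $F=(\ell D^{-1}-\tau I)^{-1}$ to be positive definite with trace $\phi$.
This gives a smooth curve through the original point.
With a dot for $d/d\phi$,
\[
\dot F=-\dot\ell F^2D^{-1}+\|M\|^2F^2,\qquad
\dot\ell=-(1-\zeta)/\tr(F^2D^{-1}),
\]
where the second identity follows by taking traces in the first.
While $\zeta<1$, the relation $\ell D^{-1}=F^{-1}+\tau I$ shows that $\dot F$ is a positive combination of $F$ and $F^2$.
So $x=L(F)-1$ can serve as the parameter.
Using $L(F^2)\le\|F\|L(F)$, we obtain
\[
\Big\|F^{-1}\frac{dF}{dx}\Big\|\le\frac{\|F\|}{L(F^2)},\qquad
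0\le\frac{d\log M_k}{dx}\le M_2\Big\{\frac{\phi}{L(F)}+\frac{f^2}{L(F^2)}\Big\}.
\]
By \eqref{small}, both bounds are $O(\sqrt\epsilon/\omega)$ as long as $F$ and the $M_k$ stay within constant factors of their initial values.
Since $K\sqrt\epsilon\to0$, a continuity argument extends the curve to $|x|\le3K\omega$.
On this range the diagonal entries of $F$ and all the $M_k$ change by factors $1+o(1)$.
The same then holds for $1-\zeta$ and for $d\ell/dx=\dot\ell/L(\dot F)<0$.
Symbols without an argument again refer to $x=0$.
Note that $M_2|\phi(x)-\phi|=|1-M_2/M_2(x)|\to0$.

\emph{Step 2: the leading eigenvalue.}
Let $R(\ell)=(\ell D^{-1}-H)^{-1}$.
For $x\in\{0,\pm K\omega,3K\omega\}$, Lemma~\ref{lem:res} shows that $R=R(\ell(x))$ is positive definite with probability tending to one, and
\begin{equation}\label{Ry}
y^\top Ry=1+x+O_P(\omega),\qquad
\|Ry\|^2=\frac{\sigma^2\{1+o_P(1)\}}{1-\zeta},\qquad
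\chi\|R\|=O_P(\sqrt\epsilon).
\end{equation}
The last bound comes from the fourth power in (ii).
Hence $y^\top R(\hat\ell)y=1$ for some $\hat\ell$ in $J=[\ell(K\omega),\ell(-K\omega)]$, with probability tending to one.
The matrix $\hat\ell D^{-1}-YY^\top$ is then positive semidefinite, with kernel spanned by $R(\hat\ell)y$.
So $Y^\top R(\hat\ell)y$ is a leading eigenvector of $S(w)$, and its first coordinate is $1$.
Let $R_{(k)}(\ell)$ be $R(\ell)$ with the $k$th term of $H$ removed.
By the Sherman--Morrison formula, the coordinates of $t(w)$ are
\begin{equation}\label{tk}
t_k=\frac{\sqrt{\lambda_k}\,z_k^\top R_{(k)}(\hat\ell)y}{d_k(\hat\ell)},\qquad
d_k(\ell)=1-\lambda_kz_k^\top R_{(k)}(\ell)z_k .
\end{equation}

\emph{Step 3: estimates uniform in $k$.}
Let $\ell$ be $\ell_*$ or an endpoint of $J$.
Since $0\prec R_{(k)}\preceq R$, we have $\max_k\|R_{(k)}\|_\F=O_P(f)$.
Take fourth moments in $z_k$ on the event $\{\|R_{(k)}\|_\F\le Cf\}$, which does not involve $z_k$, and sum over $k$.
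As $f^4\sum_kM_k^4\to0$, this gives
\[
\max_kM_k\{|z_k^\top R_{(k)}z_k-\tr R_{(k)}|+\|R_{(k)}z_k\|\}=o_P(1).
\]
Also $M_2|\tr R-\phi|=o_P(1)$, and $d_k=(\lambda_k/M_k)\{1-M_k(z_k^\top R_{(k)}z_k-\phi)\}$.
From $\tr R_{(k)}\le\tr R$ we first obtain $d_k\ge\lambda_k/(2M_k)$ for all $k$, with probability tending to one.
Therefore
\begin{equation}\label{loo}
0\preceq R-R_{(k)}\preceq2M_kR_{(k)}z_kz_k^\top R_{(k)} .
\end{equation}
Taking traces gives $\max_kM_k\tr(R-R_{(k)})=o_P(1)$.
So $d_k=(\lambda_k/M_k)\{1+o_P(1)\}$ uniformly in $k$, and by monotonicity this also holds at $\hat\ell$.

The variable $N_k(\ell)=z_k^\top R_{(k)}y/\|R_{(k)}y\|$ is standard normal.
Hence $\max_kM_kN_k(\ell)^2\le\{\sum_kM_k^2N_k(\ell)^4\}^{1/2}=O_P(\|M\|)$.
Combine this with \eqref{loo}, \eqref{Ry} and the inequality
$\|(R-R_{(k)})y\|^2\le\|R\|\,y^\top(R-R_{(k)})y$.
We get $\|(R-R_{(k)})y\|=o_P(\|R_{(k)}y\|)$ uniformly, and then
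\begin{equation}\label{close}
\max_k\|(R-R_{(k)})y\|=o_P(\sigma),\qquad\max_ky^\top(R-R_{(k)})y=O_P(\omega).
\end{equation}

We next replace $\hat\ell$ by $\ell_*$ in the numerator of \eqref{tk}.
The point $\ell_-=\ell(3K\omega)$ lies at distance at least $|J|/2$ below $J$.
Since $R_{(k)}(\ell)^{-1}\succeq(\ell-\ell_-)D^{-1}$, the derivative in $\ell$ satisfies
$0\preceq-R_{(k)}'=R_{(k)}D^{-1}R_{(k)}\preceq2R(\ell_-)/|J|$ on $J$.
By the Cauchy--Schwarz inequality, \eqref{Ry} and \eqref{close}, uniformly in $k$,
\[
\Big(\int_J\|R_{(k)}'y\|\,d\ell\Big)^2
\le2\|R(\ell_-)\|\int_J(-y^\top R_{(k)}'y)\,d\ell
=O_P(K\sqrt\epsilon\,\sigma^2)=o_P(\sigma^2).
\]
Let $\tilde N_k=\int_J|z_k^\top R_{(k)}'y|\,d\ell\big/\int_J\|R_{(k)}'y\|\,d\ell$ if $R_{(k)}(\ell_-)\succ0$, and $\tilde N_k=0$ otherwise.
Minkowski's inequality gives $\E\tilde N_k^2\le1$.
Put $N_k=N_k(\ell_*)$ and $X_k=\{(1-\zeta)/V_k(u)\}^{1/2}t_k$.
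We have shown that
\begin{equation}\label{XN}
|X_k-N_k|\le o_P(1)\,(|N_k|+\tilde N_k),
\end{equation}
with the same $o_P(1)$ factor for all $k$.

\emph{Step 4: linear combinations.}
Take a fixed number of distinct indices, which may depend on $n$.
Replace the corresponding $z_k$ by independent copies, one at a time.
By \eqref{close}, each replacement changes the unit vector $Ry/\|Ry\|$ at $\ell_*$ by $o_P(1)$.
Let $a$ be the final unit vector.
For each chosen $k$, the vector $R_{(k)}y/\|R_{(k)}y\|-a$ is $o_P(1)$ and independent of $z_k$.
So $N_k=z_k^\top a+o_P(1)$, and the chosen $N_k$ converge jointly to independent standard normal variables.
By uniform integrability, $\max_{k\ne l}|\mathrm{Cov}(N_k^2,N_l^2)|\to0$.
Thus, for non-stochastic $a_k\ge0$,
\begin{equation}\label{lln}
\mathrm{Var}\Big[\sum_ka_kN_k^2\Big]\le2\sum_ka_k^2+o(1)\Big(\sum_ka_k\Big)^2 .
\end{equation}

Let $\sum_kb_k^2=1$.
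Changing the sign of $z_k$ changes the sign of $(X_k,N_k)$ and leaves all other pairs unchanged.
Given the absolute values of its terms, $\sum_kb_k(X_k-N_k)$ therefore has second moment $\sum_kb_k^2(X_k-N_k)^2$, which is $o_P(1)$ by \eqref{XN}.
By the same symmetry, the characteristic function of $\sum_kb_kN_k$ at $r$ is $\E\prod_k\cos(rb_kN_k)$.
Set aside the $j$ largest $|b_k|$, for which joint convergence has been proved.
The remaining indices satisfy $\sum b_k^4\le1/j$.
By \eqref{lln} and $|\cos x-e^{-x^2/2}|\le Cx^4$, their part of the product is within $O(j^{-1/2})+o(1)$ in $L^1$ of $\exp(-r^2\sum b_k^2/2)$, the sum being over those indices.
Letting $n\to\infty$ and then $j\to\infty$ gives $\sum_kb_kX_k\Rightarrow\mathrm N(0,1)$, which is the first assertion.

Finally, \eqref{XN}, \eqref{lln} and $V_2(u)\to0$ give
$1+\|t(w)\|^2=\{1+\tr V(u)/(1-\zeta)\}\{1+o_P(1)\}$.
The left-hand side equals $\{\gamma_1^\top\hat\gamma_1(w)\}^{-2}$.
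\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Uniformly in $k$ and in $u$ near $w$, we have $\delta_k(u)\asymp n\lambda_1$.
So $s(u)$, $\zeta(u)$ and $\tr V(u)$ are all $O(\tr\Sigma/(n\lambda_1))$.
The intermediate value theorem gives an effective weight $u\to w$, with $u=w$ if $w\in\{0,1\}$.
It satisfies Assumption~\ref{a1}, and $V_k(u)/V_k(w)\to1$ uniformly in $k$.
Now apply Theorem~\ref{thm:clt}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:test}}

Let $N=m+1$.
For a symmetric $N\times N$ matrix $B$, write $\av B=\tr B/N$ and $B^\circ=B-\av BI$.
In terms of its eigenvalues $b_i$,
\begin{equation}\label{lip}
\|B^\circ\|_\F^2=\min_a\|B-aI\|_\F^2=\frac1{2N}\sum_{i,j}(b_i-b_j)^2 .
\end{equation}
Products of vectors indexed by $k$ are taken coordinatewise.

\begin{lem}\label{lem:W}
Let $\W(a)=N^{-1}\sum_ka_k(z_kz_k^\top-I)$, with independent $z_k\sim\mathrm N_N(0,I)$.
For non-stochastic nonnegative vectors $a$ and $b$, as $N\to\infty$, both $\|\W(a)\|_\F$ and $\|\W(a)^\circ\|_\F$ equal $\|a\|\{1+o_P(1)\}$, and
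\[
\|\W(a)\|=O_P\big(\|a\|/\sqrt N+\max_ka_k\big),\qquad
\|\W(a)\W(b)-\W(ab)\|_\F=O_P\big(\|a\|\|b\|/\sqrt N\big).
\]
\end{lem}

\begin{proof}
The operator norm bound follows from Bernstein's inequality for $x^\top\W(a)x$ and a $1/4$-net of the sphere with at most $9^N$ points.
Put $Z_k=z_kz_k^\top-I$.
Products $Z_kZ_l$ with $k\ne l$ that belong to different unordered pairs are orthogonal in $L^2$, and so are their traces.
We have $\E(\tr Z_kZ_l)^2=O(N^2)$, $\E|\tr Z_k^2-N^2|=O(N^{3/2})$ and $\E(\tr Z_k)^2=2N$, which give the first assertion.
The product bound follows from $\E\|Z_kZ_l\|_\F^2=N(N+1)^2$ and $\E\|Z_k^2-NZ_k\|_\F=O(N^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
The test is scale invariant, so let $N\lambda_1=1$.
Put $\lambda=(\lambda_2,\dots,\lambda_p)$ and $P_k=\lambda_k/(\lambda_1-\lambda_k)$.
Then $\|P\|^2=m\zeta(1)$ and
\begin{equation}\label{v2}
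v^2=\frac{\|\lambda\|^2}{c^2}+\frac{2\|P\|^2}{mNc}+\frac{\|P+P^2\|^2}{m^2}.
\end{equation}
Let $G$ be the noise in \eqref{canon} in columns $2,\dots,p$, restricted to the first row of $Y_R$ and the $m$ rows of $Y_E$.
Let $g^\top$ be its first row, and put $H=GG^\top$ and $x=e_1\in\mathbb R^N$.
Let $y\in\mathbb R^N$ be the first column of $Y_E$ preceded by a zero, and $\xi=y/\|y\|$.
Write $t\in\mathbb R^{p-1}$ for the coordinates of $t(1)$, and $\Pi_a=I-aa^\top$ for a unit vector $a$.
The matrix $Y_EY_E^\top$, bordered by zeros, is $K_E=yy^\top+\Pi_xH\Pi_x$.

\emph{Step 1: orders of magnitude.}
Apply Lemma~\ref{lem:res} with $F=I_N$, so that $M_k=P_k/N$.
Put $R(\ell)=(\ell I-H)^{-1}$, $\ell_*=1+\tau$, $R=R(\ell_*)$, and
\[
A=\frac{R^2}{\av{R^2}}-\frac R{\av R},\quad
v_0=\|H^\circ\|_\F,\quad v_1=\|R^\circ\|_\F,\quad v_2=\|A\|_\F,\quad
\sigma=\frac1m\Big(\frac{v_0}c+\frac{v_1}{\sqrt c}+v_2\Big).
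\]
The lemma gives $\av R=1+O_P(m^{-1/2})$, $\av R^2\le\av{R^2}=O_P(1)$, $\|R-I\|_\F=O_P(\|P\|)$ and $\|(R-I)^2\|_\F=O_P(\|P+P^2\|)$.
Lemma~\ref{lem:W} gives $v_0=m\|\lambda\|\{1+o_P(1)\}$.
By \eqref{v2} and $v\to0$,
\[
\sigma=O_P(v),\qquad v_1=O_P(\sqrt m),\qquad\|R\|=o_P(\sqrt m).
\]
Moreover,
\begin{equation}\label{Rinv}
R^{-1}=I-\W(\lambda/\lambda_1)+\Big(\sum_k\lambda_kP_k\Big)I,\qquad
0\le\sum_k\lambda_kP_k\le\zeta(1),
\end{equation}
so $\|R^{-1}\|=O_P(1)$.
We also have the identities
\[
R-\frac{\av{R^2}}{\av R}I=\av{R^2}R^{-1}A,\qquad
R-\frac{I}{\ell_*-\av H}=\frac{RH^\circ}{\ell_*-\av H},
\]
and $(\ell_*-\av H)^{-1}\le\av R$ by Jensen's inequality.
With \eqref{lip} and $A=(R^2)^\circ/\av{R^2}-R^\circ/\av R$, these yield
\begin{equation}\label{vs}
v_1+\|(R^2)^\circ\|_\F=O_P(v_2),\qquad v_2=O_P(\|R\|v_1),\qquad v_1=O_P(\|R\|v_0).
\end{equation}

\emph{Step 2: conditioning on the spectrum of $H$.}
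The law of $H$ is orthogonally invariant, and $H$ is independent of $y$.
We may therefore work in an eigenbasis of $H$ in which $(x,\xi)$ is a uniform orthonormal pair, independent of $\|y\|$ and of the eigenvalues.
Realize this pair by Gram--Schmidt orthonormalization of independent $\eta,\eta'\sim\mathrm N_N(0,I)$.
For a traceless diagonal $B$ determined by the eigenvalues, and for $a,b\in\{x,\xi\}$, the conditional $L^2$ norms of $a^\top Bb$ and $\|Ba\|$ are $O(\|B\|_\F/m)$ and $O(\|B\|_\F/\sqrt m)$.
Replacing $(x,\xi)$ by $(\eta,\eta')/\sqrt m$ changes $a^\top Bb$ by $o_P(\|B\|_\F/m)$.

Fix $K$, and consider $|\ell-\ell_*|\le K/\sqrt m$.
There $|\ell-\ell_*|\|R\|=o_P(1)$.
So \eqref{lip} gives $\|(R(\ell)^{j+1})^\circ\|_\F\le C\|R\|\|(R^j)^\circ\|_\F$ for $j=1,2$.
Integrating the derivative in $\ell$, we find that $B_j(\ell)=(R(\ell)^j-R^j)^\circ$ satisfies
\begin{equation}\label{unif}
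\sup_\ell\big\{\|B_j(\ell)\|_\F+\sqrt m\,\|B_j(\ell)a\|+m|a^\top B_j(\ell)b|\big\}=o_P(v_j)
\qquad(j=1,2).
\end{equation}
The resolvent of the compression of $H$ to $x^\perp$ is
$R_E(\ell)=R(\ell)-R(\ell)xx^\top R(\ell)/\{x^\top R(\ell)x\}$.
Since $\|y\|^2=1+O_P(m^{-1/2})$, we obtain $y^\top R_E(\ell_*)y=1+O_P(m^{-1/2})$ and, uniformly on this range,
\[
y^\top R_E(\ell)y=y^\top R_E(\ell_*)y-(\ell-\ell_*)\av{R^2}+o_P(m^{-1/2}).
\]
As in the proof of Theorem~\ref{thm:clt}, a root of $y^\top R_E(\ell)y=1$ in this range is $\ell_1$.
Since $K$ is arbitrary, $\ell_1=\ell_*+O_P(m^{-1/2})$, and \eqref{unif} applies at $\ell_1$.

\emph{Step 3: the residual eigenvector.}
Write $\hat R=R(\ell_1)$, $R_E=R_E(\ell_1)$ and $\rho_j=\av{\hat R^j}=\av{R^j}\{1+o_P(1)\}$.
Put
\[
\iota=\frac{x^\top\hat R\xi}{x^\top\hat Rx}=O_P(v_1/m),\qquad
a=R_E\xi=\hat R(\xi-\iota x),\qquad e=a/\|a\| .
\]
Then $a\perp x$, $K_Ea=\ell_1a$, $\|y\|^2\xi^\top a=1$ and $t=\|y\|G^\top a$.
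From $Ha=\ell_1a-\xi+\iota x$ we get the exact identities
\[
g^\top t=\|y\|\iota,\qquad1+\|t\|^2=\ell_1\|a\|^2/\xi^\top a .
\]
Steps 1 and 2 now give
\begin{equation}\label{forms}
\begin{gathered}
g^\top t=x^\top R^\circ\xi+o_P(v_1/m),\qquad
\xi^\top a=\rho_1+\xi^\top R^\circ\xi+o_P(v_1/m),\\
\|a\|^2=\rho_2+\xi^\top(R^2)^\circ\xi+o_P(v_2/m).
\end{gathered}
\end{equation}
They also give $\|e-\xi\|=O_P(v_1/\sqrt m)$.
Further, $\hat R^\circ\hat R=(\hat R^2)^\circ-\rho_1\hat R^\circ+(\rho_2-\rho_1^2)I$ and $\rho_2-\rho_1^2=O_P(v_1^2/m)$.
Hence $\|\hat R^\circ e\|=O_P(v_2/\sqrt m)$.

\emph{Step 4: the observed eigenvalues.}
Because $y^\top R_Ey=1$, the matrix $R_E$ is a generalized inverse of $\ell_1I-K_E$ on $x^\perp$.
So $\Pi_eR_E\Pi_e$ is its Moore--Penrose inverse there.
It follows that
\[
\tilde R=\Pi_eR_E\Pi_e+\rho_1(ee^\top+xx^\top)
\]
has eigenvalues $r_2,\dots,r_m,\rho_1,\rho_1$.
Correspondingly,
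\[
\tilde H=\ell_1I-\tilde R^{-1}
=\Pi_xH\Pi_x+\|y\|^2\xi\xi^\top-\rho_1^{-1}ee^\top+(\ell_1-\rho_1^{-1})xx^\top
\]
has eigenvalues $\ell_2,\dots,\ell_m$, together with $\ell_1-\rho_1^{-1}$ twice.
Both $\tilde R-\hat R$ and $\tilde H-H$ have bounded rank.

The matrix $R_E+\rho_1xx^\top$ differs from $\hat R$ by $O_P(\|\hat R^\circ x\|+\|\hat R^\circ x\|^2)=O_P(v_1/\sqrt m)$.
Also $\tilde R-\rho_1I=\Pi_e(R_E+\rho_1xx^\top-\rho_1I)\Pi_e$.
The bound on $\|\hat R^\circ e\|$ therefore gives
\[
\|\tilde R-\hat R\|=O_P(v_2/\sqrt m).
\]
Next, $\|H^\circ x\|=O_P(v_0/\sqrt m)$ and $\|y\|^2-\rho_1^{-1}=O_P(v_1/m)$.
Taking the trace of $\hat R(\ell_1I-H)=I$ gives
$\ell_1-\rho_1^{-1}-\av H=\tr(\hat R^\circ H^\circ)/(N\rho_1)=O_P(v_0/\sqrt m)$.
Thus
\[
\|\tilde H-H\|=O_P((v_0+v_1)/\sqrt m).
\]
By Lidskii's inequality (Bhatia, 1997, Chapter III), the $\ell^1$ distance between the ordered spectra of two symmetric matrices is at most the trace norm of their difference.
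By \eqref{vs} and $\|\tilde R\|\le\|\hat R\|=o_P(\sqrt m)$, these distances are $o_P(v_0)$, $o_P(v_1)$ and $o_P(v_2)$ for the pairs $(\tilde H,H)$, $(\tilde R,\hat R)$ and $(\tilde R^2,\hat R^2)$, respectively.
The matching is the same in all three cases.
The two extra eigenvalues differ from $\av H$, $\rho_1$ and $\rho_2$ by amounts of the same respective orders.
In particular,
\[
\bar\ell=\av H+o_P(v_0/m),\qquad\bar r=\rho_1+o_P(v_1/m),\qquad\overline{r^2}=\rho_2+o_P(v_2/m).
\]
Put $\kappa=\ell_1\overline{r^2}/\{\bar r(1+\|t\|^2)\}$.
With \eqref{forms}, we conclude that
\begin{equation}\label{three}
\|g\|^2-\bar\ell=x^\top H^\circ x+o_P(v_0/m),\qquad
1-\kappa=\xi^\top A\xi+o_P(v_2/m).
\end{equation}

\emph{Step 5: expansion of $T$.}
Write $\beta=(\beta_1,\beta_\perp^\top)^\top$, so that $\|\beta_\perp\|=\theta$, and $Y_R=(y_R,\ \sqrt c\,e_1\beta_\perp^\top+G_R)$.
Put
\[
d=y_R+\sqrt c\,(\beta_\perp^\top t)e_1+G_Rt,\qquad
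\mathcal E=c^{-1}(Y_RY_R^\top-\bar\ell I_q-\kappa dd^\top).
\]
If $\hat a$ is the leading unit eigenvector of $Y_RY_R^\top$, then $T=(c/\hat c)\,\hat a^\top\mathcal E\hat a$ exactly.

We have $y_R/\sqrt c=\beta_1e_1+o_P(1)$.
Both $G_R\beta_\perp/\sqrt c$ and $\beta_\perp^\top t$ are $O_P(\theta\sqrt{U_2})$; for the latter use Theorem~\ref{thm:clt} with $w=1$.
Each row of $G_R$ has the same joint law with $Y_E$ as $g$ has, and the off-diagonal entries of $G_RG_R^\top$ are $O_P(\|\lambda\|)$.
Given $Y_E$, the entries of $G_Rt$ are i.i.d.\ centered normal, so $\|G_Rt\|=O_P(|g^\top t|)$.
Also $G_RG_R^\top=\|g\|^2I_q+O_P(\|\lambda\|)$.
By \eqref{forms} and \eqref{three}, the quantities $(G_RG_R^\top-\bar\ell I_q)/c$, $G_Rt/\sqrt c$ and $1-\kappa$ are all $O_P(\sigma)$.
Hence
\begin{align*}
\mathcal E={}&\{\theta^2+\beta_1^2(1-\kappa)\}e_1e_1^\top+\frac{G_RG_R^\top-\bar\ell I_q}{c}
-\frac{\beta_1(G_Rte_1^\top+e_1t^\top G_R^\top)}{\sqrt c}\\
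&+O_P(\theta\sqrt{U_2})+o_P(\sigma).
\end{align*}
The same estimates give $(Y_RY_R^\top-\bar\ell I_q)/c\stackrel{\rm p}{\to}e_1e_1^\top$.
So $\hat c/c\stackrel{\rm p}{\to}1$, and $\hat a\stackrel{\rm p}{\to}e_1$ up to sign.
Since $0\le1-\beta_1\le\theta^2$, we arrive at
\begin{equation}\label{Texp}
\begin{gathered}
T=\theta^2+T_0+O_P(\theta\sqrt{U_2})+o_P(\sigma+\theta^2),\\
T_0=\frac1m\Big(\frac{\eta^\top H^\circ\eta}{c}-\frac{2\eta^\top R^\circ\eta'}{\sqrt c}+\eta'^\top A\eta'\Big).
\end{gathered}
\end{equation}
Given the eigenvalues of $H$, the variable $T_0$ has mean zero and variance
\begin{equation}\label{var}
m^{-2}(2v_0^2/c^2+4v_1^2/c+2v_2^2)\asymp\sigma^2 .
\end{equation}

\emph{Step 6: assertions (i) and (ii).}
Add two zeros to each of the three coefficient vectors inside the braces defining $T^*$.
By Step 4 and \eqref{unif}, after a common reordering they are within Euclidean distance $o_P(m\sigma)$ of the diagonals of $H^\circ/c$, $-2R^\circ/\sqrt c$ and $A$.
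All these vectors sum to zero.
So $T^*$ is within conditional $L^2$ distance $o_P(\sigma)$ of a copy of $T_0$ built from new normal variables.

By Carbery and Wright (2001), a quadratic polynomial $Q$ in independent standard normal variables satisfies $\Pr\{|Q|\le\epsilon(\E Q^2)^{1/2}\}\le C\sqrt\epsilon$, with $C$ absolute.
The conditional distribution function $\Psi$ of $T_0$ therefore increases by at most $C\sqrt\epsilon$ over any interval of length $\epsilon\sigma$.
Hence the conditional distribution function $\Psi^*$ of $T^*$ satisfies $\sup|\Psi^*-\Psi|=o_P(1)$.
If $\theta=0$, then \eqref{Texp} gives $\Psi^*(T)=\Psi(T_0)+o_P(1)$.
As $\Psi(T_0)$ is uniform on $(0,1)$, this proves (i).

In general the critical value is $O_P(v)$, by Chebyshev's inequality.
If $\theta^2/v\to\infty$, then $T/\theta^2\stackrel{\rm p}{\to}1$ by \eqref{Texp} and $U_2\le v$.
This proves (ii).

\emph{Step 7: assertion (iii).}
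Assume \eqref{sharp}.
Apply Lemma~\ref{lem:res} with $F=I/(N\lambda')$, where $\lambda'=(\lambda_1+\lambda_2)/2$.
It shows that $\|H\|\le\lambda'/\lambda_1+\sum_k\lambda_k+2\zeta(1)$ with probability tending to one.
Since $\ell_*\ge1+\sum_k\lambda_k$, we get $\|R\|=O_P(1)$.

We have $P=\lambda/\lambda_1+(\lambda/\lambda_1)P$ and $\|P\|=o(\sqrt m)$.
So \eqref{Rinv} and Lemma~\ref{lem:W} give $\|R^{-1}\{I+\W(P)\}-I\|_\F=o_P(\|P\|)$.
Up to errors of Frobenius norm $o_P(\|P\|)$, it follows that
\[
R=I+\W(P),\qquad R^2=I+\W(2P+P^2),\qquad A=\W(P+P^2)^\circ ,
\]
where the last relation uses $\av{R^2}\stackrel{\rm p}{\to}1$.
By Lemma~\ref{lem:W} and \eqref{v2}, the variance \eqref{var} is $2v^2\{1+o_P(1)\}$.
By the same lemma and \eqref{sharp}, the operator norms of $H^\circ$, $R^\circ$ and $A$ are of smaller order in probability than their Frobenius norms.
Lyapunov's theorem shows that the conditional laws of $T_0/v$ and $T^*/v$ converge in probability to $\mathrm N(0,2)$.
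Finally, $U_k\asymp\lambda_k\{c^{-1}+(m\lambda_1)^{-1}\}$ gives $U_2/v\to0$.
So $T/v\Rightarrow\mathrm N(h,2)$ by \eqref{Texp}, and (iii) follows.
\end{proof}

\subsection{Proof for Section~\ref{sec:opt}}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We use a prior with random signs, as in Ingster and Suslina (2003), and move $\beta$ and $\gamma_1$ in opposite directions.
Subtract the null intercept and keep all $n$ rows in \eqref{canon}.
Put
\[
a_k=(h/v)^{1/2}\lambda_k/c,\qquad b_k=(h/v)^{1/2}V_k(1)(1-\lambda_k/\lambda_1).
\]
For signs $\epsilon_k\in\{-1,1\}$, leave the first column unchanged and add
$\epsilon_k(a_k\sqrt c\,e_1-b_k\sqrt{\lambda_1}z_1)$ to column $k$.
This is again a rank-one regression model.
Its direction is proportional to $(1,(\epsilon_ka_k)_k)$, its signal is $c(1+\|a\|^2)$, and its covariance matrix is
\[
\Sigma'=\lambda_1dd^\top+\diag(0,\lambda_2,\dots,\lambda_p),\qquad d=(1,(-\epsilon_kb_k)_k).
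\]
Let $\mathcal A_n$ consist of these models.

(i) The largest eigenvalue $\lambda_1'\ge\lambda_1$ of $\Sigma'$ solves
$\lambda_1'/\lambda_1=1+\sum_kb_k^2/(1-\lambda_k/\lambda_1')$.
By the Cauchy--Schwarz inequality,
\[
0\le\frac{\lambda_1'}{\lambda_1}-1
\le\frac hv\sum_kV_k(1)\frac{\lambda_k}{m(\lambda_1-\lambda_k)}
\le h\sqrt{\frac{\zeta(1)}m}=o\Big(\frac{\lambda_1-\lambda_2}{\lambda_1}\Big).
\]
Interlacing gives $\lambda_k'\le\lambda_k$ for $k\ge2$, and $\det\Sigma'=\det\Sigma$.
Hence $\lambda_1/\lambda_1'\le\lambda_k'/\lambda_k\le1$, which proves the claims about eigenvalues and gaps.
The claim about $c$ follows from $\|a\|^2\le hv\to0$.
The leading eigenvector of $\Sigma'$ is proportional to $(1,(-\epsilon_kb_k')_k)$, where, uniformly in $k$,
\[
b_k'=\frac{b_k}{1-\lambda_k/\lambda_1'}=(h/v)^{1/2}V_k(1)\{1+o(1)\}.
\]
Since $\|a\|+\|b'\|\to0$, we obtain $\theta^2\sim\|a+b'\|^2\sim(h/v)\sum_kU_k^2=hv$.

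(ii) The first column has the same law in all these models, and it determines $z_1$.
Given this column, the likelihood ratio of the uniform mixture over $\mathcal A_n$ is
\[
\mathcal L=\prod_k\cosh(\vartheta_kN_k)e^{-\vartheta_k^2/2},\qquad
\vartheta_k^2=\frac{\|a_k\sqrt c\,e_1-b_k\sqrt{\lambda_1}z_1\|^2}{\lambda_k},
\]
where the $N_k$ are independent standard normal under the null hypothesis.
Since $\|z_1\|^2/m\stackrel{\rm p}{\to}1$ and $e_1^\top z_1/\sqrt m\stackrel{\rm p}{\to}0$, we have, uniformly in $k$,
\[
\vartheta_k^2=\{1+o_P(1)\}\frac{ca_k^2+m\lambda_1b_k^2}{\lambda_k}
=\{1+o_P(1)\}\frac{hU_k}{v}.
\]
Thus $\sum_k\vartheta_k^4\stackrel{\rm p}{\to}h^2$.
The conditional second moment of $\mathcal L$ is $\prod_k\cosh(\vartheta_k^2)\le\exp(\sum_k\vartheta_k^4/2)$.
So the conditional total variation distance is at most $\frac12(e^{h^2/2}-1)^{1/2}+o_P(1)$, and bounded convergence gives the first bound.

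If $U_2/v\to0$, then $\max_k\vartheta_k\stackrel{\rm p}{\to}0$.
The expansion $\log\cosh x=x^2/2-x^4/12+O(x^6)$ and Lyapunov's theorem give $\log\mathcal L\Rightarrow\mathrm N(-h^2/4,h^2/2)$ under the null hypothesis.
By Le Cam's third lemma and the Neyman--Pearson lemma, the average power over $\mathcal A_n$ is asymptotically at most $\Phi(h/\sqrt2-z_{\alpha_0})$.
The same bound then holds for the minimum power.
\end{proof}

\end{document}
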